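# How Much a Random Patience Time Can Save in a System with Two Types of Repairers and Non-Exponential Regular Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a one-unit system with $S$ cold standby spares, a regular repairer, and an expert who is called when a patience time expires or the system fails. For two spares and exponential distributions, Andalib and Sarkar found a well-chosen deterministic patience time more profitable than an exponential one. We keep the lifetimes and the expert's repair times exponential, but let the regular repair time have any distribution whose hazard rate does not exceed the expert's. We study the largest factor, over these distributions and all costs, by which a random patience time can reduce the limiting loss per unit time (forgone revenue plus repair charges) below that of the best deterministic one. If the expert repairs one unit per visit, the factor is $(2+o(1))S/\ln S$, and exponential patience times asymptotically achieve at least half of it. If she repairs all failed units, it lies between $cS$ and $8S$ for an absolute constant $c>0$. It exceeds 1 exactly when $S\ge2$ in the first case and $S\ge3$ in the second. With constant lifetimes and one repair per visit, it is unbounded already for two spares.

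## 1 Introduction

Suppose that a plant depends on one pump and keeps several spares. A staff mechanic works on each failed pump, and a faster outside specialist is called if he takes too long or the plant runs out of pumps. The manager must decide how long is too long. A fixed time limit is the easiest rule to administer, so it is useful to know how much can be lost by using one.

Andalib and Sarkar [1] model this situation with two spares. The time limit is a deterministic patience time (DPT) or a random, exponential patience time (RPT). On each visit the expert makes a single repair (SRE), or multiple repairs until no failed unit remains (MRE). With all distributions exponential, their comparison favors a suitably chosen DPT. They propose non-exponential distributions for future work.

The exponential assumption is least convincing for the regular repairer. He may need a fixed time to dismantle a unit, or be unable to fix some faults at all. We relax this assumption while keeping the expert the faster of the two, and we allow every patience time distribution. The *loss* of a policy is the amount by which its profit rate falls short of the revenue rate of a system that never fails. The *gain from randomization* is the loss of the best DPT divided by the loss of a random patience time.

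The preference for DPT does not survive this relaxation. With exponential lifetimes and expert repair times, and taking the worst case over the other parameters and the costs, we prove the following.

1. Under SRE, the largest gain is $(2+o(1))S/\ln S$. The exponential RPT of [1] already gains at least $(1-o(1))S/\ln S$.
2. Under MRE, the largest gain has order $S$. With suitable costs, this order occurs at the failure and repair rates used in [1] if any fixed fraction in $(0,4/7)$ of the faults is beyond the regular repairer.
3. Deterministic patience times are always enough if and only if $S=1$ under SRE, or $S\le2$ under MRE.

We also show that the SRE bound fails without an assumption on the lifetimes.

Section 2 reviews related work. Section 3 describes the system and states the main theorem. Section 4 proves the upper bounds, and Section 5 constructs the examples. Section 6 concludes.

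## 2 Literature Review

Systems with one spare, two types of repairers and a patience time are studied in [2] and [3]. Bieth, Hong and Sarkar [4] compare the four combinations of SRE or MRE with RPT or DPT for one spare, and also allow arbitrary life and repair times. The paper [1] extends the exponential analysis to two spares, and [5] adds a second repair facility. We know of no earlier bound on the gain from randomization in these systems with several spares.

Deterministic timers are optimal in several neighboring problems: age replacement [6], restarting Las Vegas algorithms [7], and minimizing a mean first-passage time under restart [8]. In each, the objective is a ratio of two linear functionals of the timer distribution. This classical argument gives the cases of no gain in Section 5.3. Bonomo, Pal and Reuveni [9] study mean queue lengths under service resetting, and they too favor a fixed timer.

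Random timers are known to help against an adversary [10], or when a search target is itself random [11]. Here all distributions are known and fixed. Randomization helps because the timer ignores the backlog, which links successive repairs. Singh, Jaakkola and Jordan [12] observed that randomized memoryless policies can beat deterministic ones under partial observation. Our contribution is to determine the size of this effect in the two-repairer system.

The proofs use the duality between reflected and absorbed random walks [13], the ruin formula for skip-free walks [14], path reversal [15], and a lemma of Shanbhag [16].

## 3 System Description and Mathematical Framework

We make the following assumptions.

1. There are $N=S+1$ identical units. One operates, and the other working units are on cold standby. Switching is immediate and repairs are perfect.
2. Lifetimes are exponential. We choose the time unit so that their rate is $\lambda=1$.
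3. One unit is repaired at a time. The expert's repair time $Z$ is exponential with rate $\gamma$.
4. The regular repair time $Y\in(0,\infty]$ has a hazard rate bounded by $\gamma$. That is, $P(Y>t)=\exp(-\int_0^t r)$ with $0\le r\le\gamma$.
5. Each time the regular repairer receives a unit, a fresh patience time $T$ is drawn from a distribution $F$ on $[0,\infty]$.
6. The expert is called if $T$ expires or all $N$ units are down before the repair ends. She arrives at once and starts the repair afresh.
7. Under SRE she leaves after that repair. Under MRE she leaves when no failed unit remains.
8. All life, repair and patience times are independent.

The models of [1] have $S=2$, exponential $Y$, and exponential or degenerate $F$.

Let $U=1-A_\infty$ be the limiting unavailability. Let $\Theta_r$ and $\Theta_e$ be the proportions of time the regular repairer and the expert are busy, and let $\nu$ be the number of calls per unit time. With net revenue rate $R$, wage rates $C_r<C_e$ and trip charge $C_l$, the limiting profit per unit time is $\omega=R-\ell$, where the loss is

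$$\ell=RU+C_r\Theta_r+C_e\Theta_e+C_l\nu. \tag{3.1}$$

A subscript $F$ indicates the patience distribution, and a subscript $t$ indicates the DPT $T\equiv t$. For each of SRE and MRE define

$$\Gamma_S=\sup\ \frac{\inf_{t\in[0,\infty]}\ell_t}{\ell_F}.$$

The supremum is over $\gamma$, the distribution of $Y$, the distribution $F$, and positive $R,C_r,C_e,C_l$ with $C_r<C_e$. In examples we may set some costs to zero, since raising them slightly does not decrease any $\ell_t$ and changes $\ell_F$ continuously.

**Theorem 3.1.** *Under Assumptions 1–8 the following hold.*

*(a) $\Gamma_S^{\rm SRE}=(2+o(1))S/\ln S$ as $S\to\infty$. If $F$ is restricted to exponential distributions, the supremum is still at least $(1-o(1))S/\ln S$.*

*(b) There is an absolute constant $c>0$ such that $cS\le\Gamma_S^{\rm MRE}\le8S$ for all $S\ge1$.*

*(c) $\Gamma_S^{\rm SRE}=1$ if and only if $S=1$, and $\Gamma_S^{\rm MRE}=1$ if and only if $S\le2$.*

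The *level* is the number of failed units. An *attempt* is an assignment of a unit to the regular repairer, even one with $T=0$. Let $\sigma$ be the number of attempts per unit time, $p$ the fraction of attempts that end in a call, and $m$ the mean time the regular repairer spends on an attempt. Then

$$\nu=\sigma p,\qquad \Theta_r=\sigma m. \tag{3.2}$$

We generate the failures during an attempt by a unit-rate Poisson process with points $\tau_1<\tau_2<\cdots$. An attempt that starts at level $i$ lasts $\min(Y,T,\tau_{N-i})$. Put $h(j)=E\min(Y,t,\tau_j)$, and let $I$ be the stationary starting level of an attempt under $F$. If $P(T\ge t)\ge1/2$, then

$$m_t\le h(S),\qquad m_F\ge\tfrac12E\,h(N-I). \tag{3.3}$$

## 4 Limiting Loss Analysis: Upper Bounds

Given $F$, we construct a value $t$ that controls all four terms of (3.1). The construction does not depend on the costs.

### 4.1 The SRE models

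Let $S\ge2$ and $b=S-1$. Under SRE every repair begins with an attempt. Let $q$ be the fraction of repairs during which the system fails. The up time per repair is 1 and the down time per repair is $q/\gamma$, so

$$\sigma=\frac1{1+q/\gamma},\qquad U=\frac{\sigma q}{\gamma},\qquad \Theta_e=\frac{\sigma p}{\gamma}. \tag{4.1}$$

Let $B=Y$ if $Y\le T$, and $B=T+Z$ otherwise. This is the length a repair would have if the system could not fail. Let $K$ be the number of Poisson points in $[0,B]$.

A repair that starts at level $i$ sees a system failure exactly when $i+K\ge N$. The next repair starts at level $\min\{S,\max(1,i+K-1)\}$. Thus the starting level minus 1 is a random walk $V_n$ with steps $K-1$, confined to $[0,b]$, and $q$ is its stationary probability of being at $b$.

For $1\le x\le b$ we have $V_{n+1}\ge x$ if and only if $V_n\ge x-(K_n-1)$. Iterating backward from $x=b$ gives

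$$q=q(K):=P\{\text{a walk from 0 with steps }K-1\text{ reaches }[b,\infty)\text{ before }-1\}. \tag{4.2}$$

In particular, $q(K)$ increases when $K$ increases stochastically.

Write $a=P(K=0)$, $f_k=P(K>k)$, $f(z)=\sum_{k\ge1}f_kz^k$ and $g(z)=\sum_kP(K=k)z^k$. Then

$$g(z)-z=(1-z)(a-f(z)). \tag{4.3}$$

If $a>0$, define $u_n$ by $\sum_n u_nz^n=1/(a-f(z))$. Put $W_n=u_0+\dots+u_n$, with $W_n=0$ for $n<0$. By (4.3), $W_n=\sum_kP(K=k)W_{n+1-k}$ for $n\ge0$. Hence $x\mapsto W_{b-1-x}$ is harmonic for the walk in (4.2), and

$$q(K)=1-\frac{W_{b-1}}{W_b}=\frac{u_b}{W_b}. \tag{4.4}$$

The next lemma limits how much $q$ can fall when a small fraction of the repairs becomes instantaneous. It is the source of the constant 2.

**Lemma 4.1.** *Fix $\theta\in(0,1)$ and let $\varepsilon=\theta\ln S/(2S)$. Let $K$ be the Poisson count in any random time $B\in(0,\infty]$. Let $K_\varepsilon$ be obtained by independently replacing $K$ by 0 with probability $\varepsilon$. Then, uniformly in the distribution of $B$,*

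$$q(K)\le S^{\theta+o(1)}\,q(K_\varepsilon).$$

*Proof.* For $x\ge0$, let

$$u_n(x)=\sum_{j=0}^n(a+x)^{-j-1}\,[z^n]f(z)^j$$

be the $n$th coefficient of $1/(a+x-f(z))$. It is decreasing and log-convex in $x$. Its derivative at 0 is $-w_n$, where $w=u*u$. Put $D=w_b/u_b$. The displayed sum shows that $D\le(b+1)/a$.

*Step 1. For every $\eta>0$ there is $\delta>0$ such that, for all large $b$,*

$$E\min(K,b+1)\le1+\delta\quad\text{implies}\quad D\le(2+\eta)b. \tag{4.5}$$

Suppose not. Then there is a sequence of distributions with $b\to\infty$, $\limsup E\min(K,b+1)\le1$ and $D>(2+\eta)b$. Since $D\le(b+1)/a$, eventually $a<1/2$.

Pass to a subsequence along which $B$ converges in distribution on $[0,\infty]$. Then $a$ and every $f_k$ converge. The limit satisfies $EB=EK\le1$, so $1/e\le a\le1/2$ and $f_1>0$.

The generating functions give

$$aw_n=u_n+\sum_{k\ge1}f_kw_{n-k},\qquad nu_n=\sum_{k\ge1}kf_kw_{n-k}.$$

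We also have $aw_n\ge f_1w_{n-1}$ and $au_n\ge f_1u_{n-1}$. Put $v_i=w_{b-i}/w_b$, with $v_i=0$ for $i>b$. For each fixed $i$ we obtain $v_i\le(a/f_1)^i$ and

$$0\le av_i-\sum_{k\ge1}f_kv_{i+k}\le\frac{(a/f_1)^i}{D},\qquad \sum_{k\ge1}kf_kv_{i+k}\le\frac{(a/f_1)^i}{2+\eta}.$$

Take a further subsequence along which every $v_i$ converges. The last inequality makes the tails of $\sum_k f_kv_{i+k}$ uniformly small. The limits therefore satisfy

$$v_0=1,\qquad av_i=\sum_{k\ge1}f_kv_{i+k}\quad(i\ge0),\qquad \sum_{k\ge1}kf_kv_k\le\frac1{2+\eta}.$$

We now use Shanbhag's lemma [16]. It states that if $v_i,c_k\ge0$, $v_0=1$, $c_1>0$ and $v_i=\sum_{k\ge1}c_kv_{i+k}$ for all $i\ge0$, then $v_i=\zeta^i$ for some $\zeta>0$. Thus

$$f(\zeta)=a,\qquad \zeta f'(\zeta)<\tfrac12. \tag{4.6}$$

Since $f(1)=EK-1+a\le a$, we have $\zeta\ge1$.

If $\zeta=1$, then $EB=1$ and $f'(1)=E[K(K-1)]/2=EB^2/2\ge1/2$. This contradicts (4.6).

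If $\zeta>1$, then (4.3) gives $g(\zeta)=\zeta$ and $g'(\zeta)=1+(\zeta-1)f'(\zeta)$. The function $g(z)=Ee^{B(z-1)}$ is log-convex and $g(1)=1$, so $g'(\zeta)\ge\zeta\ln\zeta/(\zeta-1)$. Therefore

$$\zeta f'(\zeta)\ge\frac{\zeta}{(\zeta-1)^2}\int_1^\zeta\ln x\,dx\ge\frac12,$$

because $\ln x\ge(x-1)/\zeta$ on $[1,\zeta]$. This also contradicts (4.6), and (4.5) is proved.

*Step 2. Suppose $E\min(K,b+1)\le1+\delta$.* Put $x=\varepsilon/(1-\varepsilon)$. Passing from $K$ to $K_\varepsilon$ replaces $a-f(z)$ by $(1-\varepsilon)(a+x-f(z))$. By (4.4), monotonicity and log-convexity,

$$q(K_\varepsilon)=\frac{u_b(x)}{\sum_{n\le b}u_n(x)}\ge e^{-xD}q(K)\ge S^{-\theta(1+\eta/2)-o(1)}q(K).$$

*Step 3. Suppose $E\min(K,b+1)>1+\delta$.* Truncate $K$ at $b+1$, which does not affect (4.2). For large $S$, the steps $K_\varepsilon-1$ then have mean at least $\delta/2$. If $J$ is the exit time of their walk, Wald's identity gives $(\delta/2)EJ\le2b\,q(K_\varepsilon)$. The two walks agree until the first replacement, so

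$$q(K)\le q(K_\varepsilon)+\varepsilon EJ\le(1+4\varepsilon b/\delta)\,q(K_\varepsilon)=O(\ln S)\,q(K_\varepsilon).$$

Since $\eta$ is arbitrary, the lemma follows. ∎

**Theorem 4.2.** *Under SRE, for every $F$ there is a $t$ such that each of $U_t,\Theta_{r,t},\Theta_{e,t},\nu_t$ is at most $(2+o(1))S/\ln S$ times its value under $F$. The $o(1)$ term depends only on $S$.*

*Proof.* Take $\theta$ and $\varepsilon$ as in Lemma 4.1. Let $t$ be an $\varepsilon$-quantile of $F$, so that $P(T<t)\le\varepsilon\le P(T\le t)$.

Given $T$, the hazard rate of $B$ is $r$ before $T$ and $\gamma$ afterward. So $B$ increases stochastically with $T$, and $K_F$ is stochastically larger than $(K_t)_\varepsilon$. Lemma 4.1 gives $q_t\le\Lambda q_F$ with $\Lambda=S^{\theta+o(1)}$.

Repairs are completed at rate at most $\gamma$. Hence $\sigma_t\le\gamma$, that is, $\gamma+q_t\ge1$. It follows that

$$\frac{\sigma_t}{\sigma_F}=\frac{\gamma+q_F}{\gamma+q_t}\le1+q_F\le2,$$

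and so $U_t\le2\Lambda U_F$.

Next, $p_t\le P(Y>t)+q_t$, while $p_F\ge\varepsilon P(Y>t)$ and $p_F\ge q_F$. Therefore

$$\frac{\sigma_t}{\sigma_F}\,p_t\le p_t+q_F\le(1/\varepsilon+\Lambda+1)\,p_F.$$

So $\nu$ and $\Theta_e$ grow by a factor of at most $1/\varepsilon+\Lambda+1$.

Finally we show that $m_t\le11m_F$. The regular repairer works only during up time, so $m_t\le\min(1,t)$. There are three cases.

- If $m_F\ge1/4$, the claim is immediate.
- If $\gamma\le4$, then (3.3) gives $m_F\ge h(1)/2\ge\frac12\int_0^te^{-5s}ds\ge\min(1,t)/11$.
- If $\gamma>4$ and $m_F<1/4$, the time spent at level 0 per repair under $F$ is at least $1-m_F-1/\gamma\ge1/2$. Each stay at level 0 has mean 1 and is followed by an attempt at level 1. Thus $P(I=1)\ge1/2$, and (3.3) gives $m_F\ge m_t/4$.

Hence $\Theta_{r,t}\le22\,\Theta_{r,F}$. All four factors are at most $(2/\theta+o(1))S/\ln S$, and $\theta<1$ is arbitrary. ∎

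### 4.2 The MRE models

Let $S\ge2$. For the system with the expert at work, define:

- $\mu$, the mean time to go from level 1 to level 0;
- $\Psi(n)$, the probability of reaching level $N$ before level 0 from level $n$;
- $\Delta$, the mean down time accumulated in going from level $N$ to level 0.

A visit that begins at level $n$ has mean length between $\mu$ and $n\mu$.

A *cycle* is a stay at level 0 together with the following busy period. If $L$ is its mean length and $Q$ is the probability that the system fails during it, then

$$U=\Delta Q/L. \tag{4.7}$$

The repair intensity never exceeds $\gamma$. So from any stopping time the level can be coupled to stay above the level with the expert at work. In particular $L\ge1+\mu$, and from level $n$ the system fails before the cycle ends with probability at least $\Psi(n)$.

Let $\bar n\in[1,N]$ be the mean level at a call, and $\bar\mu\in[\mu,\bar n\mu]$ the mean length of a visit. While the expert is absent, units fail at rate 1. Each such unit is either repaired by the regular repairer or is present at the next call. So the time without the expert is $1-p+p\bar n$ per attempt, and

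$$1/\sigma=1+p(\bar n-1)+p\bar\mu,\qquad \frac{\Theta_e}{1-\Theta_e}=\frac{p\bar\mu}{1+p(\bar n-1)}. \tag{4.8}$$

It follows that

$$1+p\mu\le\frac1\sigma\le N(1+p\mu),\qquad \frac{p\mu}{1+pS}\le\frac{\Theta_e}{1-\Theta_e}\le\frac{Np\mu}{1+pS}. \tag{4.9}$$

Define

$$\varphi_k=E\big[e^{-Y}Y^k/k!\,;\ Y\le T,\ Y<\infty\big],\qquad \varphi(z)=\sum_k\varphi_kz^k.$$

Let $s_i$ be the mean number of attempts per cycle that start at level $i$. If a step of size $k-1$ has weight $\varphi_k$, then $s_i$ is the total weight of the paths from 1 to $i$ that stay in $[1,S-1]$.

**Lemma 4.3.** *Under MRE, every patience distribution satisfies $EI\le S/2$ and $L\le4S(1+\mu)$.*

*Proof.* Reverse the order of the steps. Then $s_i$ is the total weight of the paths that start at 0, end at their maximum $i-1$, and have maximum minus minimum at most $S-2$.

Fix $H\ge0$, and cut such a path with $i-1\ge H$ when it first enters $[H,\infty)$. The possible first pieces have total weight at most 1. The second piece, shifted to start at 0, is a path of the same kind with height at most $S-2-H$. Hence

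$$\sum_{i\ge H+1}s_i\le\sum_{i\le S-1-H}s_i.$$

So $I$ is stochastically smaller than $S-I$, and $EI\le S/2$. Cutting instead at the first visit to the maximum gives $s_i\le s_1$.

If $\varphi\equiv0$, then $s_1=1$. Otherwise let $\rho\in(0,1]$ be the smallest nonnegative root of $\varphi(z)=z$. It is the total weight of the unrestricted first-passage paths from 1 to 0, so $s_1\varphi_0\le\rho$. Also $\varphi'(\rho)\le1$, and $\varphi$ is log-convex. Therefore

$$s_1\le\frac{\varphi(\rho)}{\varphi(0)}\le\exp\frac{\rho\varphi'(\rho)}{\varphi(\rho)}\le e.$$

A cycle thus contains at most $3S$ attempts on average, and at most one call. By (4.8), $L\le3S+S+N\mu\le4S(1+\mu)$. ∎

**Lemma 4.4.** *Under MRE, for every $F$ there is a $t$ such that*

$$P(T\ge t)\ge\tfrac12,\qquad p_F\le p_t\le3p_F,\qquad Q_t\le2Q_F.$$

*Proof.* Write $p=p_F$. If $p\ge1/2$, take $t=0$. Then $p_t=1$ and $Q_t=\Psi(1)\le Q_F$.

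Let $p<1/2$. Both $P(Y>T)$ and $P(Y=\infty)$ are at most $p$, and $p>0$. By continuity there is a finite $t$ with $P(Y>t)=2p$. Since $2p\,P(T<t)\le P(Y>T)\le p$, we have $P(T\ge t)\ge1/2$.

*Coupling one attempt.* Using an independent coin, choose an event $\mathcal B\subset\{Y>t,\ T\ge t\}$ of probability $p$. Let $\kappa=P(T<Y\le t)$. The event $\{t<Y\le T\}\setminus\mathcal B$ has probability at least $2p-(p-\kappa)-p=\kappa$. Choose a subevent $\mathcal A'$ of probability $\kappa$, and put

$$\mathcal A=\{Y\le\min(t,T)\}\cup\mathcal A'.$$

Then $P(\mathcal A)=1-2p$, and $\mathcal A$ is disjoint from $\mathcal B$. Define the regular repair time $Y'$ of the $t$-system as follows.

- On $\{Y\le\min(t,T)\}$, put $Y'=Y$.
- On $\mathcal A'$, draw $Y'$ independently from the distribution of $Y$ given $T<Y\le t$.
- Outside $\mathcal A$, draw $Y'$ independently from the distribution of $Y$ given $Y>t$.

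Then $Y'$ is distributed as $Y$, and $\mathcal A=\{Y'\le t\}$. On $\mathcal A$ we have $Y'\le Y\le T$. Given $Y'>t$, the event $\mathcal B$ has probability $1/2$, whatever the value of $Y'$.

Start both systems with an attempt at level 1. For their $j$th attempts use the $j$th independent copy of this coupling and a common Poisson process.

*Calls.* Up to and including the attempt in which the $F$-system first calls the expert, the $t$-system starts each attempt at a level no higher than the $F$-system. Indeed, on $\mathcal A$ it sees no more failures, and outside $\mathcal A$ it calls the expert and starts its next attempt at level 1.

A call by the $t$-system during an $\mathcal A$-attempt is caused by a system failure. It therefore cannot come in an earlier attempt than the first call of the $F$-system. Both kinds of call regenerate the respective sequences of attempts, so the frequency of each is the reciprocal of the mean index of its first occurrence. Hence calls during $\mathcal A$-attempts have frequency at most $p$. The other attempts have frequency $2p$ and all end in calls. Thus $2p\le p_t\le3p$.

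*Failures.* Let $H$ be the level at which the $t$-system calls the expert in its first cycle, with $H=0$ if it makes no call. Then $Q_t=E\Psi(H)$. Let $J$ be the first attempt outside $\mathcal A$, and let $\mathcal E$ be the event that attempt $J$ lies in $\mathcal B$. This event has probability $1/2$ and is independent of the $t$-system, so

$$Q_t=2E[\Psi(H);\mathcal E].$$

Suppose that $H>0$ and $\mathcal E$ occurs. The call takes place in some attempt $j\le J$. All earlier attempts lie in $\mathcal A$. So either the $F$-system has already failed in its first cycle, or it starts attempt $j$ within that cycle and at a level at least as high as the $t$-system.

If $j<J$, the $t$-system fails, and therefore so does the $F$-system. If $j=J$, the $F$-system either fails, or reaches age $t$ of this attempt at level at least $H$. The event $\mathcal B$ reveals only that $Y>t$ and $T\ge t$. So the future repair intensity is still at most $\gamma$, and the conditional probability of failure in this cycle is at least $\Psi(H)$.

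Hence $Q_F\ge E[\Psi(H);\mathcal E]=Q_t/2$. ∎

**Theorem 4.5.** *Under MRE with $S\ge2$, for every $F$ there is a $t$ such that each of $U_t,\Theta_{r,t},\Theta_{e,t},\nu_t$ is at most $8S$ times its value under $F$.*

*Proof.* Take $t$ from Lemma 4.4. Lemma 4.3 gives $L_F\le4S(1+\mu)\le4SL_t$, so $U_t\le8S\,U_F$ by (4.7).

Since $p_F\le p_t\le3p_F$, (4.9) gives $\sigma_t\le N\sigma_F$, and hence $\nu_t\le3N\nu_F$. It also shows that $\Theta_e/(1-\Theta_e)$ grows by a factor of at most $3N$. The same bound then holds for $\Theta_e$.

The increments $h(j)-h(j-1)=P(\tau_j<\min(Y,t))$ decrease in $j$, and $h(0)=0$. So $h(j)\ge jh(S)/S$ for $j\le S$. By (3.3) and Lemma 4.3, $m_F\ge h(S)/4\ge m_t/4$. Thus $\Theta_{r,t}\le4N\,\Theta_{r,F}$, and $4N\le8S$. ∎

## 5 Comparison of Models: Examples Attaining the Bounds

### 5.1 SRE with a fixed dismantling time

Let $Y=1+Z'$, where $Z'$ is exponential with rate $\gamma$. Then $B$ is distributed as $\min(T,1)+Z$. In particular, every DPT $t\ge1$ has the same failure fraction $q_\infty$. Choose

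$$C_l=1,\qquad C_r=C_e=0,\qquad R=\gamma(1/q_\infty-1).$$

By (4.1),

$$\ell=\frac{(1/q_\infty-1)\,q+p}{1+q/\gamma}.$$

If $t<1$, then $p_t=1$. If $t\ge1$, then $p_t\ge q_t=q_\infty$. So $\ell_t\ge1/(1+1/\gamma)$ for every $t$. On the other hand, $p_F\le P(Y>T)+q_F$ gives $\ell_F\le P(Y>T)+q_F/q_\infty$.

Let $\gamma\to\infty$ with $S$ and $F$ fixed. By (4.4), the failure fractions converge to their values $q^*$ for $B=\min(T,1)$. Thus the reciprocal of the gain achieved by $F$ is, in the limit, at most

$$P(T\le1)+q_F^*/q_\infty^*. \tag{5.1}$$

For $q_\infty^*$, the count $K$ is Poisson with mean 1, so the walk in (4.2) has no drift. Its mean overshoot is at most 1, because

$$E[K;K\ge k]=P(K\ge k)+kP(K=k)\le(k+1)P(K\ge k).$$

Wald's identity gives $1-q_\infty^*\le Sq_\infty^*$, that is, $q_\infty^*\ge1/(S+1)$.

Define $x$ by $(1+x)^S=1+S\ln S$, so that $x\sim\ln S/S$. Suppose that

$$Ee^{x\min(T,1)}\le1+x. \tag{5.2}$$

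Then $1+x$ raised to the position of the walk is a supermartingale. Optional stopping gives $q_F^*\le x/((1+x)^S-1)$, and so $q_F^*/q_\infty^*=o(x)$. Two patience distributions satisfy (5.2).

1. Let $T=0$ with probability $x/2$, and $T=\infty$ otherwise. Then (5.2) reads $(1-x/2)(e^x-1)\le x$, which is equivalent to $\tanh(x/2)\le x/2$. The expression (5.1) is $(1/2+o(1))x$.
2. Let $T$ be exponential with rate $x$. The left side of (5.2) equals $1+x\int_0^1e^{xs}e^{-xs}ds=1+x$. The expression (5.1) is $(1+o(1))x$.

The gains are at least $(2-o(1))S/\ln S$ and $(1-o(1))S/\ln S$, respectively. Together with Theorem 4.2, this proves Theorem 3.1(a).

In this example a DPT either sends every unit to the expert or shortens no repair. A random patience time shortens just enough repairs to keep the backlog down.

### 5.2 MRE with faults the regular repairer cannot fix

Let $Y=\infty$ with probability $\xi\in(0,1)$. Otherwise let $Y$ be exponential with rate $\beta\le\gamma$. Assumption 4 holds. Let $\zeta_0$ be the root in $(1,\beta+1)$ of $z(\beta+1-z)=(1-\xi)\beta$.

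**Proposition 5.1.** *Fix $\beta,\gamma,\xi$ with $\gamma>\zeta_0$. There is $c>0$ such that under MRE, for every large $S$, some costs and some two-point distribution $F$ satisfy $\inf_t\ell_t\ge cS\,\ell_F$.*

The rates $\lambda=0.5$, $\beta=0.35$, $\gamma=0.75$ of [1] become $\beta=0.7$ and $\gamma=1.5$ in our time unit. For them the condition is $\xi<4/7$.

*Proof.* Fix $\zeta_0<\zeta_1<\zeta_2<\min(\gamma,\beta+1)$. Take $C_l=1$, $C_r=C_e=0$ and $R=S\zeta_1^S/\Delta$. All constants below are independent of $S$.

For $T=\infty$ we have $\varphi(z)=(1-\xi)\beta/(\beta+1-z)$, and $\varphi(\zeta_1)>\zeta_1$. So there are finite $t_0$ and $M$ such that the weights for the DPT $t_0$ satisfy $\sum_{k\le M}\varphi_k\zeta_1^{k-1}>1$.

*Long deterministic patience.* The sum $\sum_{k\le M}\varphi_kz^{k-1}$ is less than 1 at $z=1$ and is convex in $\ln z$. It therefore equals 1, with positive derivative, at some $\zeta\in(1,\zeta_1)$. The walk that steps by $k-1$ with probability $\varphi_k\zeta^{k-1}$, $k\le M$, has positive drift. Started from 1, it avoids 0 forever with some probability $c_0>0$.

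Undoing this change of measure, the paths from 1 that reach $[N,\infty)$ before 0 have total $\varphi$-weight at least $c_0\zeta_1^{-S-M}$. Each of them forces a system failure. The weights $\varphi_k$ increase with $t$, so $Q_t\ge c_0\zeta_1^{-S-M}$ for all $t\ge t_0$.

Since $\mu\le1/(\gamma-1)$, Lemma 4.3 gives $L_t=O(S)$. By (4.7), $RU_t$ is bounded below by a positive constant for $t\ge t_0$.

*Short deterministic patience.* Let $t\le t_0$. Then $p_t\ge\xi$, and the time without the expert is at most $1+t_0$ per attempt. The expert cannot repair more units than fail, so $\Theta_e\le1/\gamma$. Thus $\nu_t\ge\xi(1-1/\gamma)/(1+t_0)$.

*Random patience.* Let $T=\theta S$ with probability $y$, and $T=0$ otherwise. Choose $y,\theta\in(0,1)$ so small that

$$\frac{y(1-\xi)\beta}{\beta+1-\zeta_2}\le\frac{\zeta_2}2,\qquad \theta(\zeta_2-1)<\ln\frac{\zeta_2}{\zeta_1}.$$

The first condition gives $\varphi(\zeta_2)/\zeta_2\le1/2$. Summing over the number of steps, $\sum_is_i\zeta_2^i\le2\zeta_2$.

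Also $\Psi(n)=(\gamma^n-1)/(\gamma^N-1)\le\zeta_2^{\,n-N}$. A call in an attempt started at level $i$ occurs at a level no higher than $i$ plus a Poisson count with mean $\theta S$. Hence

$$Q_F\le\sum_is_i\zeta_2^{\,i-N}e^{\theta S(\zeta_2-1)}\le2\zeta_2^{-S}e^{\theta S(\zeta_2-1)}.$$

By the second condition, $RU_F\le S\zeta_1^SQ_F$ is exponentially small in $S$.

With probability $y\xi$, the first attempt of a cycle has $T=\theta S$ and $Y=\infty$. So $L_F\ge y\xi\,E\min(\theta S,\tau_S)\sim y\xi\theta S$, and $\nu_F\le1/L_F=O(1/S)$.

Thus $\ell_F=O(1/S)$, while $\inf_t\ell_t$ is bounded away from zero. ∎

Proposition 5.1, Theorem 4.5, the trivial bound $\Gamma_S\ge1$, and the case $S=1$ below prove Theorem 3.1(b).

### 5.3 Systems with few spares

We now prove Theorem 3.1(c).

**No gain.** Under SRE with $S=1$, and under MRE with $S\le2$, every attempt starts at level 1. The starts of attempts are then regeneration points. Let $k(t)$ and $n(t)$ be the mean cost and mean time between two of them when $T=t$. Then

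$$\ell_F=\frac{\int k\,dF}{\int n\,dF}\ge\inf_t\frac{k(t)}{n(t)}=\inf_t\ell_t.$$

**SRE with $S\ge2$.** In Section 5.1, let $T=\infty$ with probability $y$ and $T=0$ otherwise. Let $K$ be Poisson with mean 1. By (4.2), $q_F^*=yP(K\ge S)+O(y^2)$ as $y\to0$, while $q_\infty^*>P(K\ge S)$. So (5.1) is less than 1 for small $y$.

For the two-spare system of [1], formula (4.4) reads $q=P(K\ge2)/(1-P(K=1))$ for any count $K$. Taking $y=1/2$ gives $q_F^*/q_\infty^*=(e-1)/(2e-1)$, and hence

$$\Gamma_2^{\rm SRE}\ge\frac{4e-2}{4e-3}>1.12.$$

**MRE with $S\ge3$.** Fix $S$ and let $d\to0$. Take $\gamma=d^{-4}$ and $Y=d+Z'$, with $Z'$ exponential of rate $\gamma$. Let $C_l=1$, $C_r=1/d$ and $R=C_e=2/d$. Since $U\le\Theta_e\le1/\gamma$ and $\bar\mu=O(d^4)$, (4.8) gives

$$\ell=\frac{p+m/d}{1+p(\bar n-1)}+O(d^3).$$

All estimates here are uniform in the patience distribution. For $k\le3$, an attempt sees at least $k$ failures with probability $O(d^k)$. So a fraction $O(d^2)$ of the attempts start above level 1. Since $S\ge3$, a fraction $O(d^3)$ are interrupted by a system failure. We compare three cases.

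- If $t<d$, then $p=1$ and the time without the expert is $1+m$ per attempt. Hence $\ell_t\ge1-O(d^3)$.
- If $t\ge d$, then $m/d\ge1-O(d^3)$. Calls caused by expiring patience contribute at most $P(Y>t)(t+O(d^2))$ to $p(\bar n-1)$, and nothing if $t=\infty$. Moreover $P(Y>t)\le p$ and $(t-d)P(Y>t)\le1/\gamma$. So $p(\bar n-1)\le2dp+O(d^3)$, and again $\ell_t\ge1-O(d^3)$.
- If $T$ is 0 or $\infty$ with equal probabilities, then $p+m/d\le1+O(d^3)$. At least a fraction $(1-o(1))d^2/4$ of the attempts start at level 2, and half of these have $T=0$. So $p(\bar n-1)\ge(1-o(1))d^2/8$, and $\ell_F\le1-d^2/8+o(d^2)$.

For small $d$ the random patience time beats every DPT. This completes the proof of Theorem 3.1. ∎

### 5.4 Constant lifetimes

**Proposition 5.2.** *Replace Assumption 2 by the assumption that every lifetime equals 1. Then under SRE with $S=2$, the gain of an exponential RPT over the best DPT is unbounded.*

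*Proof.* Take $Y=1+Z'$ as in Section 5.1, with $C_l=1$ and all other costs zero. Formula (4.1) still holds, so $\ell=p/(1+q/\gamma)$.

Repair the units in order of failure. Let $V_n$ be the up time between the $n$th failure and the start of its repair. The system fails during that repair exactly when $V_n+B_n\ge2$, and

$$V_{n+1}=\min\{1,\max(0,V_n+B_n-1)\}.$$

If $t<1$, every repair goes to the expert. If $t\ge1$, the steps $B_n-1$ are exponential and positive. Then $V_n$ reaches 1 and stays there, after which every repair again goes to the expert. Thus $\ell_t\ge1/(1+1/\gamma)$ for all $t$.

Now let $T$ be exponential with rate $\alpha$, and fix $\theta>0$. For large $\gamma$,

$$Ee^{\theta(B-1)}=\frac{\gamma}{\gamma-\theta}\,Ee^{\theta(\min(T,1)-1)}<1.$$

By the backward iteration used for (4.2), $q_F$ is at most the probability that the walk with steps $B_n-1$ ever reaches $[1,\infty)$. The supermartingale inequality bounds this by $e^{-\theta}$. Hence

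$$\ell_F\le P(Y>T)+q_F\le\alpha(1+1/\gamma)+e^{-\theta},$$

which can be made arbitrarily small. ∎

## 6 Concluding Remarks

The preference for a deterministic patience time in [1] does not extend to non-exponential regular repair times. With exponential lifetimes and an exponential expert who is faster in hazard rate, the worst-case price of a fixed time limit is a factor $(2+o(1))S/\ln S$ in loss under SRE, and a factor of order $S$ under MRE. These are also the limits of what any other patience distribution can save.

The bounds are worst-case statements. The examples choose the costs as functions of $S$, and the example of Section 5.2 makes down time exponentially expensive. For a particular plant the gain may be much smaller.

Some questions remain open.

(i) We have found the order of $\Gamma_S^{\rm MRE}$, but not its leading constant. The exact value of $\Gamma_2^{\rm SRE}$ is also unknown.

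(ii) Proposition 5.2 concerns SRE. It would be useful to know whether the MRE gain remains $O(S)$ for arbitrary lifetimes.

(iii) Both upper bounds use Assumption 4. They do not cover a regular repairer who finishes some minor repairs faster than the expert.
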